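\documentclass[runningheads]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\title{On Singleton Congestion Games with\\Resilience Against Nested Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On Singleton Congestion Games with Nested Collusion}
\institute{}
\maketitle

\begin{abstract}
We consider singleton congestion games with identical increasing cost functions, where each agent has her own set of accessible resources. Caskurlu, Ekici and Kizilkaya proved that such a game has a Pareto efficient Nash equilibrium that withstands weakly improving deviations by the classes of a given partition of the agents. We extend this guarantee to overlapping coalitions: one class may in addition contain an arbitrarily long chain of nested coalitions. The extension is optimal among conditions that depend only on the inclusion and disjointness pattern of the coalitions, since every other pattern has a realization in which all Nash equilibria are blocked. In particular, existence fails for laminar coalition structures, already with three resources, although it holds with two. For partitions, we also give a polynomial-time algorithm.
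\end{abstract}

\section{Introduction}

When autonomous agents share resources, an outcome is likely to last only if it withstands the joint actions of those agents who are able to coordinate. We study this requirement in \textit{identical singleton congestion games} (ISCGs). In these games each agent picks one resource among those she can access, and her cost increases with the number of agents who pick the same one. Examples include jobs choosing among eligible identical machines and robots choosing among neighboring cells of a workspace \cite{CEK}.

Caskurlu, Ekici and Kizilkaya \cite{CEK} proved that stable outcomes exist in ISCGs when the agents are divided into disjoint teams. They also observed that two overlapping coalitions, neither containing the other, can destroy existence. This leaves the case of \emph{nested} coalitions, such as a committee inside a department inside a faculty. We determine which patterns of nesting preserve the guarantee.

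On the technical side, our main tool is a repair lemma. A profitable deviation from an outcome with optimally balanced loads may unbalance them. We show that the same coalition then has another profitable deviation that keeps them balanced. We can therefore protect different coalitions by different criteria. Disjoint teams are spread evenly over the resources, and the remaining freedom is given to the members of a nested family, from the innermost coalition outward.

\paragraph{Our Results.} A coalition \emph{blocks} an outcome if its members can change their resources so that none of them loses and at least one gains. Given a family $C$ of viable coalitions, we ask for the following properties.

\begin{description}
\item[\textbf{(A1)}] No single agent blocks (the outcome is a \textbf{Nash equilibrium}).
\item[\textbf{(A2)}] The set of all agents does not block (the outcome is \textbf{Pareto efficient}).
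\item[\textbf{(A3)}] No coalition in $C$ blocks (the outcome is \textbf{$C$-stable}).
\end{description}

The main theorem of \cite{CEK} states that all three can be met when $C$ is a partition. Call a coalition \emph{proper} if it is neither a singleton nor the set of all agents. Call $C$ \emph{single-chain} if its proper coalitions that intersect another of its proper coalitions form a chain under inclusion. For instance, take any partition, rank the members of one class, and add every initial segment of the ranking. We prove three theorems.

\begin{itemize}
\item[--] For every single-chain $C$, every ISCG has an outcome satisfying \textbf{A1}--\textbf{A3} (Theorem~\ref{thm:main}).
\item[--] No other pattern of inclusions and disjointness among proper coalitions has this guarantee, even if \textbf{A2} is dropped (Theorem~\ref{thm:tight}). A pattern does not prescribe the sizes of the coalitions or the number of agents.
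\item[--] For every laminar $C$, one can compute in polynomial time an outcome that satisfies \textbf{A1} and \textbf{A2}, is not blocked by any minimal proper coalition of $C$, and is not blocked by any coalition of $C$ through moves between just two resources (Theorem~\ref{thm:laminar}). This outcome satisfies \textbf{A3} if $C$ is a partition or if the game has two resources.
\end{itemize}

\paragraph{Related Work:} Feldman and Tennenholtz \cite{FT} introduced partition equilibria in \textit{resource selection games} (RSGs), where all resources are accessible to all agents but cost functions may differ. For strictly increasing costs, Anshelevich et al.~\cite{ACH} showed that \textbf{A1} and \textbf{A3} can be met for every partition. Laminar structures in RSGs are studied in \cite{Social}. Stable outcomes exist there for identical resources and for two resources, but not in general. Our Example~\ref{ex:fork} shows that the result for identical resources does not survive access restrictions. For ISCGs, the theorem of \cite{CEK} is the strongest earlier guarantee of this kind that we know. Its parts \textbf{A1} and \textbf{A2} go back to Harks et al.~\cite{HKM}.

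Several of our ingredients have precedents. Hoefer et al.~\cite{Considerate} showed in RSGs that a blocking deviation is witnessed by a single move that lowers a potential counting neighbors on a common resource. Lemma~\ref{lem:witness} is a version of this idea with paths in place of single moves, and it is close to the balance argument of \cite{CEK}. Sums of squared coalition loads appear in the potential of Fotakis et al.~\cite{FKS}. Balanced allocations are the optimal semi-matchings of Harvey et al.~\cite{HLLT}, who use load-reducing paths and minimum-cost flows. Our levels are an elementary form of the canonical partition of Frank and Murota \cite{FM}. The last tie-breaking rule in Theorem~\ref{thm:main} is the classical serial dictatorship, and our counterexamples use exchange deviations of the kind found in \cite{Social}.

\bigskip

Section~\ref{sec:model} sets up the model and states three lemmas. Section~\ref{sec:main} proves the existence theorem, its converse, and the result on laminar structures. The Appendix contains the proofs of the lemmas and the verification of the largest example.

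\section{The Model and the Preliminaries}
\label{sec:model}

An ISCG $\langle N,M,f\rangle$ has a set $N$ of $n$ agents and a set $M$ of $m$ resources. For each $i\in M$, the set $f_i\subseteq N$ consists of the agents with access to $i$, and every agent lies in some $f_i$. An \textit{allocation} is a map $a:N\to M$ with $j\in f_{a(j)}$ for all $j$; thus all our allocations are feasible. A \textit{coalition} is a nonempty set $c\subseteq N$. We write
\[
x^a_c(i)=|\{j\in c: a(j)=i\}|,\qquad x^a(i)=x^a_N(i),\qquad \Phi_c(a)=\sum_{i\in M}x^a_c(i)^2 .
\]
The number $x^a(i)$ is the \textit{load} of $i$. Since only comparisons of costs matter, we take the \textit{cost} of agent $j$ to be $x^a(a(j))$.

A \textit{deviation} of $c$ from $a$ is an allocation $b$ that agrees with $a$ outside $c$. It is \textit{harmless} if no member of $c$ has a higher cost under $b$ than under $a$. It is \textit{blocking} if, in addition, some member has a lower cost. The coalition \textit{blocks} $a$ if it has a blocking deviation from $a$.

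A \textit{coalition structure} $C$ is a set of coalitions, and $a$ is \textit{$C$-stable} if none of them blocks $a$. Let
\[
C^*=\{c\in C: 2\le |c|\le n-1\}
\]
be the set of \textit{proper} coalitions of $C$. The structure $C$ is \textit{laminar} if any two of its members are disjoint or nested. It is \textit{single-chain} if the members of $C^*$ that intersect another member of $C^*$ are totally ordered by inclusion. Every partition is single-chain, and every single-chain structure is laminar.

\medskip

A \textit{$c$-path} at $a$ from $i_0$ to $i_s$ consists of distinct resources $i_0,\dots,i_s$, where $s\geq0$, and members $j_1,\dots,j_s$ of $c$ such that $a(j_t)=i_{t-1}$ and $j_t\in f_{i_t}$ for all $t$. \textit{Shifting} along the path moves each $j_t$ to $i_t$. If $s\ge1$, this lowers both $x^a_c$ and $x^a$ by one at $i_0$, raises them by one at $i_s$, and leaves them unchanged elsewhere. The resulting allocation $a'$ therefore satisfies
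\begin{equation}\label{eq:shift}
\Phi_c(a')-\Phi_c(a)=2\bigl(x^a_c(i_s)+1-x^a_c(i_0)\bigr),
\end{equation}
and the same holds with $N$ in place of $c$.

An allocation is \textit{balanced} if it minimizes $\Phi_N$. Given a balanced allocation $a$, the \textit{level} $\lambda(i)$ of a resource $i$ is the largest load of a resource from which there is an $N$-path to $i$ at $a$. We put $M_k=\{i:\lambda(i)=k\}$. Levels always refer to $a$, even when we discuss a deviation from $a$. The following three lemmas are proved in the Appendix.

\begin{lemma}\label{lem:levels}
Let $a$ be balanced and let $i\in M$.
\begin{itemize}
\item[(a)] The load $x^a(i)$ is $\lambda(i)$ or $\lambda(i)-1$.
\item[(b)] An agent on $i$ under $a$ has access only to resources of level at least $\lambda(i)$.
\item[(c)] Every harmless deviation $b$ from $a$ has $x^b(i)\le\lambda(i)$.
\end{itemize}
\end{lemma}

A blocking deviation from a balanced allocation need not be balanced.

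\begin{example}\label{ex:unbalanced}
Seven agents have access to three resources, and the loads are $(3,2,2)$. The three agents on the first resource block by sending one member to each of the other two resources. The new loads are $(1,3,3)$. \hfill$\Diamond$
\end{example}

In this example the coalition could have moved only one member. The next lemma shows that such a repair is always possible. A deviation is \textit{confined to $M_k$} if every agent who moves both starts and ends in $M_k$.

\begin{lemma}\label{lem:repair}
If $c$ blocks a balanced allocation $a$, then for some $k$ it has a blocking deviation $b$ that is confined to $M_k$ and has $x^b(i)\in\{k-1,k\}$ for all $i\in M_k$. In particular, $b$ is balanced.
\end{lemma}

The last lemma says that a blocking coalition can also be spread more evenly without disturbing the balance.

\begin{lemma}\label{lem:witness}
If $c$ blocks a balanced allocation $a$, then there is a $c$-path at $a$ from some resource $i$ to some resource $\ell$ with
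\[
x^a(i)=x^a(\ell)+1\qquad\text{and}\qquad x^a_c(i)\ge x^a_c(\ell)+2 .
\]
Shifting along it preserves $\Phi_N$ and lowers $\Phi_c$. Moreover, every balanced allocation satisfies \textbf{A1} and \textbf{A2}.
\end{lemma}

\section{The Main Result}
\label{sec:main}

We first prove the existence theorem. We then give three examples that together yield its converse, and finally show what can still be guaranteed for all laminar structures.

\begin{theorem}\label{thm:main}
For every ISCG and every single-chain coalition structure $C$, there is a balanced allocation that is a Nash equilibrium, Pareto efficient, and $C$-stable.
\end{theorem}

\begin{proof}
Let $C_0$ consist of the members of $C^*$ that intersect no other member of $C^*$, and let $C_1=C^*\setminus C_0$. Since $C_1$ is a chain, we can list the agents in its union as $j_1,\dots,j_p$ so that every member of $C_1$ is an initial segment of the list. If $C_1$ is empty, then $p=0$. Among the balanced allocations, choose $a$ to minimize
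\[
\Psi(a)=\Bigl(\,\sum_{c\in C_0}\Phi_c(a),\; x^a(a(j_1)),\;\dots,\; x^a(a(j_p))\Bigr)
\]
lexicographically. By Lemma~\ref{lem:witness}, $a$ satisfies \textbf{A1} and \textbf{A2}. It remains to consider the proper coalitions.

Suppose that $c\in C_0$ blocks $a$. Lemma~\ref{lem:witness} gives a balanced allocation $a'$ with $\Phi_c(a')<\Phi_c(a)$ in which only members of $c$ have moved. The other coalitions in $C_0$ are disjoint from $c$, so their terms are unchanged. The first coordinate of $\Psi$ decreases, a contradiction.

Suppose that $c=\{j_1,\dots,j_s\}\in C_1$ blocks $a$. Lemma~\ref{lem:repair} gives a balanced blocking deviation $b$ of $c$. All coalitions in $C_0$ are disjoint from $c$, so $\Psi(b)$ and $\Psi(a)$ have the same first coordinate. Of the next $s$ coordinates, none increases and at least one decreases. Hence $\Psi(b)$ is lexicographically smaller than $\Psi(a)$, again a contradiction. \qed
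\end{proof}

There are three ways in which a structure can fail to be single-chain, and each of them can destroy existence. The first is a \textit{crossing pair}: two intersecting coalitions that are not nested.

\begin{example}[from \cite{CEK}]\label{ex:cross}
Agent 1 has access only to resource 1, agent 2 only to resource 2, and agent 3 to both. If agent 3 is on resource $i$, then $\{i,3\}$ blocks by moving her. So no allocation is $\{\{1,3\},\{2,3\}\}$-stable. \hfill$\Diamond$
\end{example}

The second is a \textit{fork}: two disjoint proper coalitions contained in a third proper coalition.

\begin{example}\label{ex:fork}
There are three resources and eight agents. The three members of $u$ have access to all resources. The four members of $v$ have access to resources 1 and 2. The eighth agent has access only to resource 3. We show that no Nash equilibrium is $\{u,v,u\cup v\}$-stable.

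Suppose that a Nash equilibrium has a resource of load at least 4. Another resource then has load at most 2, so the first holds no member of $u$. It therefore holds exactly $v$, and we may assume that it is resource 1. Since the members of $v$ cannot gain on resource 2, that resource holds all of $u$. But then a member of $u$ gains by moving to resource 3. Hence every Nash equilibrium has loads $2,3,3$ in some order.

Suppose that resource 3 has load 2. It holds one member $j$ of $u$, and the other six members of $u\cup v$ have cost 3. Put $u\setminus\{j\}$ on resource 3, put $j$ and one member of $v$ on resource 1, and put the rest of $v$ on resource 2. The member of $v$ who is with $j$ gains, and no member loses. Thus $u\cup v$ blocks.

Otherwise we may assume that resource 1 has load 2. Resource 3 then holds two members of $u$. If the third is on resource 2, then $u$ blocks by moving one member from resource 3 to resource 1. If the third is on resource 1, then $v$ has one member on resource 1 and three on resource 2. It blocks by exchanging the former with two of the latter. \hfill$\Diamond$
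\end{example}

The third is a \textit{double nesting}: proper coalitions $u\subsetneq u^+$ and $v\subsetneq v^+$ with $u^+\cap v^+=\emptyset$. The next example shows that Theorem~\ref{thm:main} cannot accommodate a second chain, even when both chains have only two members.

\begin{example}\label{ex:double}
Let $M=\{1,\dots,6\}$ and
\[
S=\{1,2,4\},\qquad T=\{1,2,5,6\},\qquad R=\{4,5,6\}.
\]
The \textit{type} of an agent is her set of accessible resources. There are $25046$ agents, divided into disjoint sets $u^+$, $v^+$ and $z$:
\begin{itemize}
\item[--] $u^+$ consists of a set $u$ of $12000$ agents of type $M$, together with $40$ agents of type $S$ and $100$ agents of type $T$;
\item[--] $v^+$ consists of a set $v$ of $12000$ agents of type $M$, together with $600$ agents of type $R$;
\item[--] $z$ consists of $100$ agents of type $\{1\}$, $100$ of type $\{2\}$, and $106$ of type $\{3\}$.
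\end{itemize}
No Nash equilibrium of this game is $\{u,u^+,v,v^+\}$-stable. The proof is in the Appendix. \hfill$\Diamond$
\end{example}

Two structures $C$ and $D$, possibly on different sets of agents, have the same \textit{pattern} if some bijection between $C^*$ and $D^*$ preserves inclusion and disjointness in both directions.

\begin{theorem}\label{thm:tight}
The following are equivalent for a coalition structure $C$.
\begin{itemize}
\item[(i)] $C$ is single-chain.
\item[(ii)] For every structure $D$ with the pattern of $C$, every ISCG on the agent set of $D$ has a Pareto efficient, $D$-stable Nash equilibrium.
\item[(iii)] For every structure $D$ with the pattern of $C$, every ISCG on the agent set of $D$ has a $D$-stable Nash equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
Being single-chain depends only on the pattern, so (i) implies (ii) by Theorem~\ref{thm:main}. Clearly (ii) implies (iii).

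Assume that (i) fails. We claim that $C^*$ contains a crossing pair, a fork, or a double nesting. Suppose it has no crossing pair, so that it is laminar. It then has disjoint members $c_1,c_2$, each of which is nested with another member. Let $\widehat c_t$ be the maximal member of $C^*$ containing $c_t$. If $\widehat c_1=\widehat c_2$, we have a fork. Otherwise $\widehat c_1$ and $\widehat c_2$ are disjoint and each strictly contains a member of $C^*$, so we have a double nesting.

Replace each agent by $12000$ copies, and add $306$ further agents. Let $D$ contain, for each $c\in C^*$, the set of all copies of members of $c$. Then $D$ has the pattern of $C$. Take the game of Example~\ref{ex:cross}, \ref{ex:fork} or \ref{ex:double}, according to the configuration found. There are enough copies and further agents to identify the agents of this example with a set $N_0$ of new agents so that each coalition of the example equals $d\cap N_0$ for some $d\in D$. Give all agents outside $N_0$ access only to one additional resource, which is inaccessible to $N_0$.

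A Nash equilibrium of the resulting game restricts to a Nash equilibrium of the example. It is therefore blocked by some $d\cap N_0$ with $d\in D$. The deviation does not affect agents outside $N_0$, so it is blocking for $d$ as well. Thus (iii) fails. \qed
\end{proof}

Theorem~\ref{thm:tight} classifies patterns. It does not exclude further positive results for structures with small coalitions, or for restricted games and deviations. We close with a result of the latter kind. A deviation is \textit{bilateral} if there are two resources such that every agent who moves goes from one of them to the other.

\begin{theorem}\label{thm:laminar}
Given an ISCG and a laminar structure $C$, one can compute in polynomial time a Pareto efficient Nash equilibrium $a$ such that
\begin{itemize}
\item[(a)] no inclusion-minimal member of $C^*$ blocks $a$;
\item[(b)] no member of $C$ has a bilateral blocking deviation from $a$.
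\end{itemize}
In particular, $a$ is $C$-stable if $C$ is a partition or if $m=2$.
\end{theorem}

\begin{proof}
List $C^*$ as $c_1,\dots,c_r$ in order of nondecreasing size; laminarity gives $r\le n$. Let $a$ minimize $(\Phi_N,\Phi_{c_1},\dots,\Phi_{c_r})$ lexicographically. It is balanced, so neither a singleton nor $N$ blocks it.

(a) Suppose that a minimal $c_t$ blocks $a$. All earlier coalitions in the list are disjoint from $c_t$. The shift of Lemma~\ref{lem:witness} thus lowers $\Phi_{c_t}$ and preserves all earlier coordinates, a contradiction.

(b) Suppose that $c\in C^*$ has a blocking deviation between resources $i$ and $\ell$. If the loads did not change, equally many members would move in each direction, and a gain for one would imply a loss for another. So we may assume that the load of $\ell$ rises. Some member moves from $i$ to $\ell$ without losing, so the new load of $\ell$ is at most $x^a(i)$. Since $a$ is balanced, \eqref{eq:shift} gives $x^a(i)\le x^a(\ell)+1$. Hence $x^a(i)=x^a(\ell)+1$, and the two loads are exchanged.

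A member who stayed on $\ell$ would lose, so all members on $\ell$ move to $i$. The set $F$ of members who move from $i$ to $\ell$ therefore has size $x^a_c(\ell)+1$. Only a member who stays on $i$ can gain, and so $x^a_c(i)\ge x^a_c(\ell)+2$.

Add all singletons to $C$, and call $g\in C$ \textit{good} if $|F\cap g|>x^a_g(\ell)$. Then $c$ is good. A non-singleton $g\in C$ is partitioned by the maximal members of $C$ strictly contained in it, and if $g$ is good then one of these is good. Descending from $c$ in this way, we reach an agent $j\in F$ such that every $g\in C$ with $j\in g\subseteq c$ is good. Each such $g$ has $x^a_g(i)\ge x^a_g(\ell)+1$.

Starting from $a$, move only $j$ from $i$ to $\ell$. By \eqref{eq:shift}, this preserves $\Phi_N$, lowers $\Phi_c$, and does not raise $\Phi_g$ for any $g\in C$ contained in $c$. Any other affected member of $C^*$ strictly contains $c$ and comes later in the list. This contradicts the choice of $a$.

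It remains to compute $a$. Put $c_0=N$ and $W_t=(n^2+1)^{r-t}$. Since each $\Phi_{c_t}$ is an integer in $[0,n^2]$, it suffices to minimize $\sum_{t=0}^rW_t\Phi_{c_t}$. Build a network with a node of supply one for each agent, a node $(c_t,i)$ for each $t$ and $i$, and a sink. For each resource $i$ accessible to $j$, join $j$ at no cost to $(c,i)$, where $c$ is the smallest of $c_0,\dots,c_r$ containing $j$. The successor of $(c_t,i)$ is the sink if $t=0$. Otherwise it is $(c',i)$, where $c'$ is the smallest of $c_0,\dots,c_r$ strictly containing $c_t$. Join $(c_t,i)$ to its successor by $n$ parallel unit-capacity arcs with costs $W_t,3W_t,\dots,(2n-1)W_t$.

An integral flow determines an allocation $b$ and sends $x^b_{c_t}(i)$ units through $(c_t,i)$. The cheapest way to forward these units costs $W_t\,x^b_{c_t}(i)^2$, and every allocation arises in this way. A minimum-cost integral flow therefore gives the required allocation. The network and the binary encodings of its costs have polynomial size. \qed
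\end{proof}

Thus three resources are necessary in Example~\ref{ex:fork}. We do not know whether an allocation as in Theorem~\ref{thm:main} can be found in polynomial time for every single-chain structure.

\appendix
\section*{Appendix}

In the proofs of the lemmas, the \textit{move graph} of a deviation $b$ from $a$ is the directed multigraph on $M$ with an arc from $a(j)$ to $b(j)$ for each agent $j$ who moves. At resource $i$, its in-degree minus its out-degree is $x^b(i)-x^a(i)$. For fixed $c$ and $k$, let $h(b)$ be the number of members of $c$ who, under $b$, are on a resource of $M_k$ with load $k$.

\medskip
\noindent\underline{\textit{Proof of Lemma~\ref{lem:levels}:}}

\begin{proof}
(a) The path of length zero gives $x^a(i)\le\lambda(i)$. If $x^a(i)\le\lambda(i)-2$, then by \eqref{eq:shift} shifting along a path that defines $\lambda(i)$ lowers $\Phi_N$, which is impossible.

(b) Suppose that an agent on $i$ has access to $i'$. Any path to $i$ either passes through $i'$ or can be extended to $i'$. Hence $\lambda(i')\ge\lambda(i)$.

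(c) If $x^b(i)\le x^a(i)$, use (a). Otherwise some member moves to $i$ from a resource $i'$. She does not lose, so $x^b(i)\le x^a(i')\le\lambda(i')\le\lambda(i)$. \qed
\end{proof}

\noindent\underline{\textit{Proof of Lemma~\ref{lem:repair}:}}

\begin{proof}
Let $b_0$ be a blocking deviation of $c$. Call $j$ a \textit{climber} if $\lambda(b_0(j))>\lambda(a(j))$.

\smallskip
\noindent\textbf{Step 1: Confining the deviation.} Let $k$ be the largest level such that, under $b_0$, some resource of $M_k$ holds a climber or a member of $c$ who gains. Agents who start in $M_k$ cannot move to a lower level, by Lemma~\ref{lem:levels}(b). They do not move to a higher level, by the choice of $k$. Define $b_1(j)=b_0(j)$ if $a(j)\in M_k$, and $b_1(j)=a(j)$ otherwise. Then $b_1$ is confined to $M_k$.

Outside $M_k$, the loads under $b_1$ are those under $a$. On $M_k$, they are obtained from the loads under $b_0$ by removing the climbers. Hence $b_1$ is harmless.

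Call a resource of $M_k$ \textit{deficient} if its load is at most $k-2$. A climber who enters $M_k$ has cost at most $k-1$ under $a$, and hence also under $b_0$. The resource she enters is therefore deficient under $b_1$. So if $b_1$ has no deficient resource, no climber entered $M_k$. By the choice of $k$, some member who starts in $M_k$ then gains under $b_0$, and she also gains under $b_1$. In this case we take $b=b_1$.

\smallskip
\noindent\textbf{Step 2: Removing deficient resources.} Let $b'$ be a harmless deviation of $c$, confined to $M_k$, with a deficient resource $i_0$. We construct another harmless deviation $b''$, confined to $M_k$, with $h(b'')<h(b')$.

No arc of the move graph of $b'$ leaves the set of resources reachable from $i_0$. The total load of this set is thus at least as large under $b'$ as under $a$. Since $x^{b'}(i_0)<x^a(i_0)$, the set contains a resource whose load has risen. Let $i_0,\dots,i_s$ be a shortest path in the move graph to such a resource. Then $x^{b'}(i_t)\le x^a(i_t)$ for $t<s$, and $x^{b'}(i_s)=k$ by Lemma~\ref{lem:levels}(a) and (c).

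Obtain $b''$ from $b'$ by returning the agents of this path to their resources under $a$. The load of $i_0$ rises by one, that of $i_s$ falls by one, and the other loads are unchanged. We check that no member loses relative to $a$.
\begin{itemize}
\item[--] A member now on $i_0$ has cost at most $k-1$. She started in $M_k$, where her cost was at least $k-1$.
\item[--] A member returned to $i_t$, where $0<t<s$, has cost $x^{b'}(i_t)\le x^a(i_t)$.
\item[--] Every other member has at most her cost under $b'$.
\end{itemize}
Resource $i_s$ held at least one member under $b'$ and no longer has load $k$. Resource $i_0$ still has load below $k$. All other resources keep both their loads and their numbers of members. Therefore $h(b'')<h(b')$.

If $b_1$ has a deficient resource, apply this operation repeatedly. Since $h$ decreases, we reach a harmless deviation $b$ with no deficient resource and with $h(b)<h(b_1)$. Also $h(b_1)\le h(a)$, since $b_1$ is harmless and confined to $M_k$. Some member in $M_k$ thus has cost $k$ under $a$ but not under $b$. She gains by Lemma~\ref{lem:levels}(c), so $b$ is blocking.

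\smallskip
In both cases, all loads on $M_k$ under $b$ lie in $\{k-1,k\}$, by Lemma~\ref{lem:levels}(c). The same is true under $a$, and the total load of $M_k$ is unchanged. So $a$ and $b$ have the same multiset of loads, and $b$ is balanced. \qed
\end{proof}

\noindent\underline{\textit{Proof of Lemma~\ref{lem:witness}:}}

\begin{proof}
Take $k$ and $b$ from Lemma~\ref{lem:repair}. Every resource whose load changes lies in $M_k$, and either falls from $k$ to $k-1$ or rises from $k-1$ to $k$. Decompose the move graph into simple paths and cycles. The paths match the falling resources $i_1,\dots,i_q$ bijectively with the rising resources $\ell_1,\dots,\ell_q$, where the $t$-th path is a $c$-path at $a$ from $i_t$ to $\ell_t$.

Within $M_k$, some member's cost falls from $k$ to $k-1$, and no member's cost rises. Since only members move, $x^b_c-x^a_c=x^b-x^a$. Consequently,
\[
0>h(b)-h(a)=\sum_{t=1}^q\bigl(x^a_c(\ell_t)+1-x^a_c(i_t)\bigr).
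\]
A negative term gives the required path, and \eqref{eq:shift} gives the effect of shifting along it.

Finally, the two conditions on the path cannot both hold when $c=N$, and the second cannot hold when $|c|=1$. Hence neither $N$ nor a singleton blocks a balanced allocation. \qed
\end{proof}

\noindent\underline{\textit{Verification of Example~\ref{ex:double}:}}

\begin{proof}
Let $C=\{u,u^+,v,v^+\}$, and suppose that $a$ is a $C$-stable Nash equilibrium. We omit the superscript $a$. Call the agents of type $M$ \textit{flexible}, and the other $1046$ agents \textit{restricted}.

A resource of maximum load holds more than $1046$ agents, so it holds a flexible agent. She cannot gain by moving, and so all loads differ by at most one. Since $25046=6\cdot4174+2$, there are two \textit{heavy} resources of load $4175$ and four \textit{light} resources of load $4174$. Denote these sets by $H$ and $L$. For a set $g$ of agents, let
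\[
\Delta(g)=\sum_{\ell\in L}x_g(\ell)-2\sum_{i\in H}x_g(i)=|g|-3\sum_{i\in H}x_g(i).
\]
Each agent contributes $1$ or $-2$ to $\Delta$, and
\begin{equation}\label{eq:total}
\Delta(u^+)+\Delta(v^+)+\Delta(z)=\Delta(N)=-4 .
\end{equation}
Call a pair $(i,\ell)\in H\times L$ \textit{$c$-even} if $x_c(i)\le x_c(\ell)+1$. Call $c$ \textit{spread} if there are four $c$-even pairs that use each light resource once and each heavy resource twice. Adding the four inequalities shows that a spread coalition has $\Delta(c)\ge-4$.

\smallskip
\noindent\textbf{Step 1: An exchange argument.} Let $c\in C$, and suppose that every resource holds at least as many flexible members of $c$ as $c$ has restricted members. We claim that $(i,\ell)\in H\times L$ is $c$-even if
\begin{description}
\item[\textbf{(E1)}] each restricted member on $\ell$ has access to $i$ or to another light resource;
\item[\textbf{(E2)}] each restricted member on $i$ has access to $\ell$ or to the other heavy resource.
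\end{description}
Suppose instead that $x_c(i)\ge x_c(\ell)+2$. Send every member on $\ell$ to $i$. If such a member has no access to $i$, she goes to another light resource, and a flexible member from there goes to $i$ in her place. Likewise, send $x_c(\ell)+1$ of the members originally on $i$ to $\ell$, using flexible members on the other heavy resource as substitutes where needed. By assumption, all substitutes can be chosen distinct.

The loads of $i$ and $\ell$ are exchanged, and the other loads are unchanged. Every member who had cost $4174$ keeps that cost, and no cost exceeds $4175$. At least one member stays on $i$ and gains. So $c$ blocks, which proves the claim.

\smallskip
\noindent\textbf{Step 2: There are enough flexible members.} The coalitions $u$ and $v$ have no restricted members. By Step 1, all pairs are $u$-even and $v$-even, and so $\Delta(u),\Delta(v)\ge-4$.

Suppose that some resource holds fewer than $600$ members of $u$. Then some heavy resource holds at most $600$. If the other heavy resource holds $y$ members of $u$, then $y+4(y-1)\le12000$, so $y\le2400$. This gives $\Delta(u)\ge3000$ and
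\[
\Delta(N)\ge3000-4-2\cdot1046>-4,
\]
contrary to \eqref{eq:total}. The same argument applies to $v$. Every resource therefore holds at least $600$ members of each of $u$ and $v$, and Step 1 applies to $u^+$ and $v^+$.

\smallskip
\noindent\textbf{Step 3: Exactly one resource of $R$ is heavy.} Let $t=|H\cap R|$. Let $\varepsilon=1$ if $3\in H$, and $\varepsilon=0$ otherwise. Then
\[
\Delta(z)=306-3\bigl(100(2-t)+6\varepsilon\bigr)=300(t-1)+6-18\varepsilon .
\]
If $t=0$, all agents of type $R$ are on light resources, so $\Delta(v^+)\ge596$. If $t=1$, pair the heavy resource in $R$ with the two light resources in $R$, and do the same in $M\setminus R$. These four pairs satisfy \textbf{E1} and \textbf{E2} for $v^+$. If $t=2$, agents of type $R$ have access to both heavy resources, so every pair satisfies \textbf{E1} and \textbf{E2} for $v^+$. Thus $\Delta(v^+)\ge-4$ for $t\ge1$. In all cases, \eqref{eq:total} yields
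\begin{equation}\label{eq:upper}
\Delta(u^+)\le-6-300\,|t-1|+18\varepsilon .
\end{equation}
If $t\ne1$, the right side is at most $-288$, whereas $\Delta(u^+)\ge\Delta(u)-2\cdot140\ge-284$. Hence $t=1$.

\smallskip
\noindent\textbf{Step 4: The remaining cases.} The game and $C$ are symmetric under exchanging resources 1 and 2, and under exchanging resources 5 and 6. Four cases remain. By \eqref{eq:upper}, we have $\Delta(u^+)\le-6$ in the first two and $\Delta(u^+)\le12$ in the last two. Below, \textbf{E1} and \textbf{E2} refer to $u^+$.

\smallskip
\noindent\textit{Case $H=\{1,4\}$.} Consider the pairs $(1,5)$, $(1,6)$, $(4,2)$, $(4,3)$. An agent of type $S$ has access to both heavy resources, so she meets both conditions. An agent of type $T$ has access to the three light resources $2,5,6$, so she meets \textbf{E1}. The only heavy resource she can be on is 1, and she has access to 5 and 6, so she meets \textbf{E2}. Thus $u^+$ is spread and $\Delta(u^+)\ge-4$, a contradiction.

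\smallskip
\noindent\textit{Case $H=\{1,5\}$.} Consider the pairs $(1,2)$, $(1,4)$, $(5,3)$, $(5,6)$. Now an agent of type $T$ has access to both heavy resources. An agent of type $S$ has access to the two light resources 2 and 4, and the only heavy resource she can be on is 1. Again \textbf{E1} and \textbf{E2} hold, so $\Delta(u^+)\ge-4$, a contradiction.

\smallskip
\noindent\textit{Case $H=\{3,4\}$.} All agents of type $T$ are on light resources. Therefore $\Delta(u^+)\ge-4+100-2\cdot40=16$, a contradiction.

\smallskip
\noindent\textit{Case $H=\{3,5\}$.} Write $y_i=x_{u^+}(i)$. The pairs $(5,1)$, $(5,2)$, $(5,6)$ satisfy \textbf{E1} and \textbf{E2}. Indeed, type $T$ has access to all four resources involved, and type $S$ has access to three light resources and no heavy one. Hence
\[
y_1,\,y_2,\,y_6\ \ge\ y_5-1 .
\]
All members of $u^+$ on resource 3 belong to $u$, so every light resource holds at least $y_3-1$ members of $u$. The $40$ agents of type $S$ are on resources $1,2,4$. Hence
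\[
y_4\ge y_3-1\qquad\text{and}\qquad y_1+y_2+y_4\ge3(y_3-1)+40 .
\]
Combining these inequalities gives
\begin{align*}
y_1+y_2+y_4+y_6&=y_6+\tfrac12(y_1+y_2)+\tfrac12(y_1+y_2+y_4)+\tfrac12y_4\\
&\ge2(y_5-1)+2(y_3-1)+20 .
\end{align*}
Thus $\Delta(u^+)\ge16$, which is the final contradiction. \qed
\end{proof}

\end{document}
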